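\documentclass[11pt]{article}

\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\iid}{\stackrel{\mbox{\scriptsize iid}}{\sim}}

\title{\textbf{Bayesian Mixture Models for Histograms:\\
an Elementary Proof of the Posterior Contraction Rate}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When a sample is released only as a histogram, its population density can be estimated by fitting a Bayesian mixture of normals to the bin counts. Warr, Quintana, Guglielmi and Beraha showed that the posterior of the resulting binned density contracts around a positive $\beta$-H\"older density at the Hellinger rate $(\log n/n)^{s/(2s+1)}$, where $s=\min(\beta,1)$. We give a short, self-contained proof of their theorem. By Bayes' formula, it suffices to compare two numbers: the chance that a wrong parameter reproduces the observed histogram exactly, and the smallest prior predictive probability of a histogram. The multinomial theorem bounds the first. Chebyshev's inequality and the Dirichlet moment formula bound the second. No tests, entropy bounds, Kullback--Leibler neighborhoods or general contraction theorems are used. Under the same assumptions, the argument also gives a finite-sample bound and almost sure convergence.
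\end{abstract}

\section{Introduction}

Large or confidential datasets are often published as tables of counts. To recover a population distribution from such a table, \citet{warr2026} combine a multinomial likelihood with a normal mixture that has a random number of components. Their main theoretical result, Theorem~1 of that paper, gives the rate at which the posterior of the binned density approaches the truth as the sample size $n$ and the number of bins $M$ grow.

Their proof uses general tools of Bayesian nonparametrics, which are designed for arbitrary sample spaces. A histogram, however, takes only finitely many values, and the mixture prior turns out to give every one of them probability at least $n^{-CM}$. The denominator of Bayes' formula can therefore be replaced by a number that does not depend on the data. What remains is the expectation of the numerator, and this can be bounded in one line.

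\subsection{Literature Review}

Mixture models for binned data have been fitted by the EM algorithm \citep{same2006} and by Gibbs sampling \citep{alston2010}. The prior of \citet{warr2026} is a mixture of finite mixtures in the sense of \citet{miller2018}. For priors placed directly on piecewise constant densities, rates of the same polynomial order appear in \citet{scricciolo2007} and \citet{simensen2025}.

The only earlier proof of the theorem that we know is the original one. It obtains tests from a bracketing entropy bound and the likelihood ratio inequality of \citet{wong1995}. It then bounds the prior mass of a Kullback--Leibler neighborhood of the true bin probabilities, using a small-ball estimate for the Dirichlet distribution, and applies the contraction theorem of \citet{ghosal2007}. We keep two ingredients of that proof: the idea of placing one narrow normal component in each bin, and the standard bound on the bias of a histogram.

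There are other general routes to contraction rates. The bounds of \citet{walker2007} and \citet{jiang2014} are expressed through a cover of the model and the prior mass near the truth. \citet{bhattacharya2019} need only the prior mass condition, but they temper the likelihood and so study a different posterior.

Closest in spirit to our argument is the work of \citet{diaconis1990}, who show that multinomial posteriors concentrate near the observed frequencies, with bounds that hold for every sample. Estimates valid for all count vectors are also familiar in information theory, from the method of types \citep{csiszar1998} and the Dirichlet mixtures of \citet{krichevsky1981}. Our lower bound is a very strong form of the domination of the true law by a prior predictive law, which \citet{kleijn2017} studies as remote contiguity. The product rule for the Hellinger affinity, used here in the form of the multinomial theorem, is classical; see \citet{birge2014} for its role in posterior bounds. Finally, the view of Bayes' formula in terms of simulated data that match the observed data is taken from \citet{rubin1984}.

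\subsection{Our Contributions}

Our main contribution is a proof of the full theorem from two elementary lemmas. Lemma~\ref{lem:match} does the work of the entropy bound, the testing theorem and the general contraction theorem. It applies to the ordinary posterior and involves no cover of the model. Lemma~\ref{lem:floor} replaces the Kullback--Leibler calculation and the small-ball estimate by an exact Dirichlet integral, and makes no reference to the true density. A second contribution comes at no extra cost: the expected posterior mass outside the Hellinger ball is at most $n^{-M}$, so the convergence also holds almost surely.

Section~\ref{sec:model} sets out the model and the theorem, and Section~\ref{sec:disc} comments on the scope of the method. The complete proof is in Appendix~\ref{sec:proof}.

\section{Model}\label{sec:model}

We recall the model and assumptions of \citet{warr2026}, largely in their notation.

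\subsection{Model for a Single Histogram}

Let $Y_1,Y_2,\ldots$ be i.i.d.\ with density $g^*$ on $[0,1]$, and write $P_{g^*}$ and $E_{g^*}$ for the corresponding probability and expectation. For $m=1,\ldots,M$, let $v_m$ count those among $Y_1,\ldots,Y_n$ that fall in the bin $B_m=((m-1)/M,\,m/M]$. Only $\bm v=(v_1,\ldots,v_M)$ is observed. It lies in the finite set $\mathcal V$ of vectors of $M$ nonnegative integers with sum $n$.

The population is modeled by a normal mixture $\tilde G$, with the following prior $\Pi$:
\begin{equation}\label{eq:model}
\begin{aligned}
\tilde G&=\sum_{k=1}^K w_k\,N(\mu_k,\sigma_k^2),\qquad p_m=\tilde G(B_m)\ \text{ for } m=1,\ldots,M,\\
K&\sim\text{a distribution on }\{1,2,\ldots\},\\
\bm w\mid K&\sim\text{Dirichlet}(\gamma,\ldots,\gamma),\\
(\mu_1,\ldots,\mu_K)\mid K&\sim\text{order statistics of $K$ i.i.d.\ draws from a density }g_\mu,\\
\sigma_1,\ldots,\sigma_K\mid K&\iid\Pi_\sigma .
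\end{aligned}
\end{equation}
Here $\gamma>0$ is fixed, and the weights, means and scales are independent given $K$. For $\bm q\in[0,1]^M$ and $\bm u\in\mathcal V$, put
\[
f_{\bm q}(\bm u)=\frac{n!}{u_1!\cdots u_M!}\prod_{m=1}^M q_m^{u_m},
\]
with $0^0=1$. The likelihood is $f_{\bm p}(\bm v)$, since the two unbounded bins outside $[0,1]$ are empty and contribute a factor of one. The posterior is thus
\begin{equation}\label{eq:bayes}
\Pi(S\mid\bm v)=\frac{1}{Z(\bm v)}\int_S f_{\bm p}(\bm v)\,d\Pi,
\qquad\text{where}\quad
Z(\bm u)=\int f_{\bm p}(\bm u)\,d\Pi
\end{equation}
is the prior predictive probability of the histogram $\bm u$. It is positive because every $p_m$ is.

\subsection{Posterior consistency of the binned density}

The object to be compared with $g^*$, and the distance used, are
\[
g_b=M\sum_{m=1}^M p_m\mathbf 1_{B_m}
\qquad\text{and}\qquad
h(g_1,g_2)=\frac1{\sqrt2}\,\bigl\|\sqrt{g_1}-\sqrt{g_2}\bigr\|_{L^2[0,1]} .
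\]
A normal mixture puts some mass outside $[0,1]$, so $g_b$ integrates to less than one. The Hellinger distance $h$ still makes sense, and satisfies the triangle inequality, for all nonnegative integrable functions. The assumptions are as follows.
\begin{enumerate}
\item For some $\beta>0$, the density $g^*$ is $\beta$-H\"older on $[0,1]$, and $0<c_-\le g^*\le c_+<\infty$. In particular, with $s=\min(\beta,1)$, there is $L<\infty$ such that $|g^*(x)-g^*(y)|\le L|x-y|^s$ on $[0,1]$.

\item The number of bins is $M=M_n\asymp(n/\log n)^{1/(2s+1)}$.

\item There are positive constants $C_K,c_\mu,c_\sigma,r_\sigma,\sigma_0$ such that $\Pi(K=k)\ge\exp(-C_Kk\log k)$ for all large $k$; $g_\mu\ge c_\mu$ on an open interval containing $[0,1]$; and $\Pi_\sigma([t,2t])\ge c_\sigma t^{r_\sigma}$ for $0<t<\sigma_0$.
\end{enumerate}

\begin{theorem}\label{thm:main}
If Assumptions 1--3 hold, then for some $A<\infty$ and all large $n$,
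\[
E_{g^*}\,\Pi\left(h(g_b,g^*)>A\left(\frac{\log n}{n}\right)^{s/(2s+1)}\;\middle|\;\bm v\right)\le n^{-M_n}.
\]
Consequently this posterior probability tends to zero in $P_{g^*}$-probability and $P_{g^*}$-almost surely.
\end{theorem}

The convergence in probability is Theorem~1 of \citet{warr2026}. The result does not depend on how the mass of $\tilde G$ outside $[0,1]$ is treated. Of the definition of $\bm p$, the proof uses only that $p_m\ge\tilde G(B_m)$ and $\sum_m p_m\le1$. It therefore applies word for word if $\bm p$ is defined by adding the two tails to the end bins, or by conditioning $\tilde G$ on $[0,1]$.

\section{Discussion}\label{sec:disc}

Each assumption enters the proof at a single place. Assumption~3 bounds the denominator of Bayes' formula, Assumption~1 bounds the bias, and Assumption~2 balances the two error terms in the finite-sample bound \eqref{eq:finite}. That bound is uniform over all densities with given $s$, $L$ and $c_-$. The argument also covers the $\text{Dirichlet}(1/K,\ldots,1/K)$ weights that \citet{warr2026} use elsewhere in their paper. With $\gamma=1/M$, the last factor in the bracket of \eqref{eq:product} is at least $1/(en^3)$, so only the constants change.

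The method has limits. It cannot remove the logarithm from the rate, because $\min_{\bm u}Z(\bm u)\le1/|\mathcal V|$ and $\log|\mathcal V|\asymp M_n\log n$. Also, like the original theorem, it concerns the binned density and says nothing about the shape of the mixture within a bin.

\appendix

\section{Proof of Theorem \ref{thm:main}}\label{sec:proof}

Define the true bin probabilities and the true binned density by
\[
p_m^*=\int_{B_m}g^*(x)\,dx,\qquad g_b^*=M\sum_{m=1}^M p_m^*\mathbf 1_{B_m},
\]
so that $P_{g^*}(\bm v=\bm u)=f_{\bm p^*}(\bm u)$. Two lemmas are needed. The first rests on the fact that independent histograms drawn from well separated distributions rarely coincide.

\begin{lemma}[Matching histograms]\label{lem:match}
For all $n$, $M$ and $\epsilon>0$,
\[
E_{g^*}\,\Pi\bigl(h(g_b,g_b^*)>\epsilon\mid\bm v\bigr)\le\frac{e^{-2n\epsilon^2}}{\min_{\bm u\in\mathcal V}Z(\bm u)} .
\]
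\end{lemma}

\begin{proof}
Let $S=\{h(g_b,g_b^*)>\epsilon\}$. Since $\sum_m p_m\le1=\sum_m p_m^*$, on $S$ we have
\[
\epsilon^2<\frac12\sum_{m}\bigl(\sqrt{p_m}-\sqrt{p_m^*}\bigr)^2\le1-\sum_m\sqrt{p_mp_m^*}.
\]
A sum of squares of nonnegative numbers is at most the square of their sum. Together with the multinomial theorem, this gives, on $S$,
\[
\sum_{\bm u\in\mathcal V}f_{\bm p}(\bm u)f_{\bm p^*}(\bm u)
\le\Bigl(\sum_{\bm u\in\mathcal V}\sqrt{f_{\bm p}(\bm u)f_{\bm p^*}(\bm u)}\Bigr)^2
=\Bigl(\sum_m\sqrt{p_mp_m^*}\Bigr)^{2n}
\le e^{-2n\epsilon^2}.
\]
Hence, by Bayes' formula \eqref{eq:bayes},
\[
E_{g^*}\,\Pi(S\mid\bm v)
=\int_S\,\sum_{\bm u\in\mathcal V}\frac{f_{\bm p}(\bm u)f_{\bm p^*}(\bm u)}{Z(\bm u)}\,d\Pi
\le\frac{e^{-2n\epsilon^2}}{\min_{\bm u\in\mathcal V}Z(\bm u)}.\qedhere
\]
\end{proof}

\begin{lemma}[Prior predictive probability of a histogram]\label{lem:floor}
Let Assumption~3 hold, and put $C=C_K+\frac32r_\sigma+\gamma+3$. There is $M_0$, depending only on the prior, such that whenever $M_0\le M\le n$,
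\[
Z(\bm u)\ge n^{-CM}\qquad\text{for every }\bm u\in\mathcal V.
\]
\end{lemma}

\begin{proof}
Set $t=1/(8M\sqrt n)$. Take $M_0$ large enough that $n\ge\max(2,\gamma)$, $t<\sigma_0$ and $\Pi(K=M)\ge M^{-C_KM}$. Let $\mathcal E$ be the event that $K=M$ and that, for each $m$, the mean $\mu_m$ lies in the middle half of $B_m$ and $\sigma_m\in[t,2t]$. The condition on the means holds if the $m$th unordered draw from $g_\mu$ lies in the middle half of $B_m$ for each $m$. Therefore
\begin{equation}\label{eq:event}
\Pi(\mathcal E)\ge\Bigl(M^{-C_K}\cdot\frac{c_\mu}{2M}\cdot c_\sigma t^{r_\sigma}\Bigr)^M .
\end{equation}

On $\mathcal E$, the mean $\mu_m$ is at distance at least $1/(4M)$ from the complement of $B_m$. By Chebyshev's inequality, the $m$th component puts mass at most $(4M\cdot2t)^2=1/n$ outside $B_m$. Thus $p_m\ge(1-1/n)w_m$ for every $m$, and
\begin{equation}\label{eq:compare}
f_{\bm p}(\bm u)\ge(1-1/n)^nf_{\bm w}(\bm u)\ge\tfrac14f_{\bm w}(\bm u)\qquad\text{on }\mathcal E.
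\end{equation}

The event $\mathcal E$ does not restrict the weights, so given $\mathcal E$ they are still $\text{Dirichlet}(\gamma,\ldots,\gamma)$. Write $(x)_k=x(x+1)\cdots(x+k-1)$ and $(x)_0=1$. The Dirichlet moment formula $E\prod_m w_m^{u_m}=\prod_m(\gamma)_{u_m}/(M\gamma)_n$ gives
\begin{equation}\label{eq:dirichlet}
E_\Pi\bigl[f_{\bm w}(\bm u)\mid\mathcal E\bigr]
=\frac{n!}{(M\gamma)_n}\prod_{m=1}^M\frac{(\gamma)_{u_m}}{u_m!}
\ge(en)^{-M\gamma}\Bigl(\frac\gamma n\Bigr)^M .
\end{equation}
For the first factor we used $(x)_n/n!\le\prod_{j=1}^n(1+x/j)\le e^{x(1+\log n)}$ with $x=M\gamma$. For the others we used $(\gamma)_k/k!\ge\gamma/n$, which follows from $(\gamma)_k\ge\gamma\,(k-1)!$ if $1\le k\le n$, and from $n\ge\gamma$ if $k=0$.

Restricting the integral that defines $Z(\bm u)$ to $\mathcal E$ and applying \eqref{eq:event}--\eqref{eq:dirichlet}, we get
\begin{equation}\label{eq:product}
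Z(\bm u)\ge\frac14\left[M^{-C_K}\cdot\frac{c_\mu}{2M}\cdot\frac{c_\sigma}{(8M\sqrt n)^{r_\sigma}}\cdot\frac{\gamma}{n(en)^\gamma}\right]^M .
\end{equation}
Since $M\le n$, the bracket is at least $c\,n^{1-C}$, where $c>0$ depends only on the prior. Taking also $M_0\ge4/c$ makes it at least $4n^{-C}$, which proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
On each bin, $g_b^*$ is the average of $g^*$ over that bin, so $|g_b^*-g^*|\le LM^{-s}$ there. Since $|\sqrt{g_b^*}-\sqrt{g^*}|\le|g_b^*-g^*|/\sqrt{c_-}$, it follows that
\[
h(g_b^*,g^*)\le\frac{LM^{-s}}{\sqrt{2c_-}}.
\]
Apply Lemma~\ref{lem:match} with $\epsilon^2=CM\log n/n$, and bound its denominator by Lemma~\ref{lem:floor}. By the triangle inequality, for $M_0\le M\le n$,
\begin{equation}\label{eq:finite}
E_{g^*}\,\Pi\left(h(g_b,g^*)>\sqrt{\frac{CM\log n}{n}}+\frac{LM^{-s}}{\sqrt{2c_-}}\;\middle|\;\bm v\right)
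\le\frac{n^{-2CM}}{n^{-CM}}\le n^{-M}.
\end{equation}
Under Assumption~2 we have $M_0\le M_n\le n$ for large $n$, and both terms of the radius are $O\bigl((\log n/n)^{s/(2s+1)}\bigr)$. This proves the stated bound. Finally, $\sum_n n^{-M_n}<\infty$, so the sum over $n$ of the posterior probabilities in the theorem has finite expectation. Its terms therefore tend to zero almost surely, and hence in probability.
\end{proof}

\end{document}
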